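\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\lam}{\lambda}
\newcommand{\xo}{x^{(0)}}
\newcommand{\yo}{y^{(0)}}

\begin{document}
\title{Traps of the KKT Homotopy Path and Linear Complementarity Problems Without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dutta, Das and Jana approach the linear complementarity problem LCP$(q,A)$ through a homotopy for the Karush--Kuhn--Tucker system of its quadratic program. We ask for which matrices the path can be trapped near a point that is not a solution, and we answer this for all real square matrices. The traps are exactly the local minimizers of the program. Every local minimizer is a solution, for every $q$, if and only if every principal pivotal transform of $A$ passes a sign test of order two. This is the counterpart for local minimizers of the Cottle--Pang--Venkateswaran theorem on KKT points. For $P_0$-matrices and symmetric matrices the same test decides whether almost every path has only solutions as limit points. An example of order four shows that in general it does not.

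\medskip
\noindent{\bf Keywords:} Linear complementarity problem, homotopy method, local minimizer, row sufficient matrix, principal pivotal transform.

\medskip
\noindent{\bf AMS subject classifications:} 90C33, 90C20, 15B35, 65H20.
\end{abstract}

\section{Introduction}
Chow, Mallet-Paret and Yorke \cite{CMY} developed homotopy methods whose paths are smooth for almost every initial point. Feng, Lin and Yu \cite{FLY} combined this idea with interior point methods to reach Karush--Kuhn--Tucker (KKT) points of nonconvex programs. Dutta, Das and Jana \cite{DDJ} apply a homotopy of this kind to the quadratic program of a linear complementarity problem, with the aim of processing matrices on which other methods fail.

Cottle, Pang and Venkateswaran \cite{CPV} proved that all KKT points of this program solve LCP$(q,A)$, for all $q$, exactly when $A$ is row sufficient. Cottle and Guu \cite{CG} reduced row sufficiency to the $2\times2$ principal submatrices of principal pivotal transforms. For later work on these matrices see \cite{ACV} and \cite{NV}. A homotopy path, however, selects particular KKT points, and so it may succeed on a larger class. Theorems 3.7 and 3.9 of \cite{DDJ} assert that it succeeds for all $P_0$-matrices and all nondegenerate matrices. Examples \ref{ex1} and \ref{ex2} below show that both assertions are false: the path can be trapped near a point that is not a solution.

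We determine the matrices for which this never happens. They are the matrices whose quadratic programs have no local minimizers other than solutions. To our knowledge this class has not been described before. The closest earlier condition is property $(**)$ of Murthy, Parthasarathy and Sabatini \cite{MPSa}, which arose in the study of Lipschitz continuity of the solution map; see \cite{MPSr} and \cite{PSS}. Our class agrees with $(**)$ on nondegenerate matrices and with row sufficiency on $P_0$-matrices, and it contains matrices with neither property. The idea of testing small submatrices of all pivotal transforms comes from \cite{CG} and \cite{MPSa}.

Section 2 collects notation and known results. In Section 3 we identify the traps, characterize the matrices whose traps are all solutions, and then study paths with an arbitrary initial point. Section 4 contains examples, and Section 5 states what remains open.

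\section{Preliminaries}
Let $A\in R^{n\times n}$ and $q\in R^n$. We write $w=Ax+q$, $f(x)=x^Tw$ and $Q=A+A^T$. The vector of ones is $e$, the unit vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm. Put
\[
\F=\{x:x>0,\ w>0\},\quad \bar\F=\{x:x\ge0,\ w\ge0\},\quad \F_1=\F\times R^n_{++}\times R^n_{++}.
\]
We call $q$ \emph{strictly feasible} if $\F\neq\emptyset$. The problem LCP$(q,A)$ asks for $x\in\bar\F$ with $f(x)=0$, and QP$(q,A)$ is the problem of minimizing $f$ on $\bar\F$. A point $x\in\bar\F$ is a \emph{KKT point} if there are multipliers $z_1,z_2\ge0$ with
\begin{equation}\label{kkt}
\nabla f(x)=w+A^Tx=z_1+A^Tz_2,\qquad z_1^Tx=z_2^Tw=0.
\end{equation}
Equivalently, $(x'-x)^T\nabla f(x)\ge0$ for all $x'\in\bar\F$.

The \emph{graph} of $A$ is $\{(u,v):v=Au\}$. The $u_i$ are its nonbasic variables and the $v_i$ its basic variables. If $A_{\alpha\alpha}$ is nonsingular, exchanging $u_i$ with $v_i$ for $i\in\alpha$ gives the graph of another matrix, the \emph{principal pivotal transform} (PPT) of $A$ on $\alpha$. We allow $\alpha=\emptyset$. The PPT of $M$ on $\{i\}$ has the entries
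\[
m'_{ii}=\frac1{m_{ii}},\quad m'_{ik}=-\frac{m_{ik}}{m_{ii}},\quad m'_{ji}=\frac{m_{ji}}{m_{ii}},\quad m'_{jk}=m_{jk}-\frac{m_{ji}m_{ik}}{m_{ii}}\qquad(j,k\ne i).
\]
Exchanging $x_i$ with $w_i$ in the same way changes $q$ by a linear bijection. It preserves feasibility, strict feasibility, the products $x_iw_i$, local minimizers and KKT points, with the multipliers exchanged accordingly. See \cite{CPS} for these notions.

\medskip
\noindent We use the following classes. The matrix $A$\\
$-$ is a \emph{$P$-matrix}, a \emph{$P_0$-matrix} or \emph{nondegenerate} if all its principal minors are positive, nonnegative or nonzero, respectively;\\
$-$ is \emph{row sufficient} if $y_i(A^Ty)_i\le0$ for all $i$ implies $y_i(A^Ty)_i=0$ for all $i$;\\
$-$ is a \emph{$Q_0$-matrix} if LCP$(q,A)$ is solvable whenever $\bar\F\ne\emptyset$;\\
$-$ is \emph{Lipschitzian} if the solution set, where nonempty, is a Lipschitz function of $q$ for the Hausdorff distance;\\
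$-$ has \emph{property $(**)$} if, in every PPT, each row with a nonpositive diagonal entry is nonpositive.

\medskip
The next section relies on these known results.

\begin{lemma}\cite{CPV}\label{cpv}
$A$ is row sufficient if and only if, for every $q$, every KKT point of QP$(q,A)$ solves LCP$(q,A)$.
\end{lemma}

\begin{lemma}\cite{FW}\label{fw}
A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.
\end{lemma}

\begin{lemma}\cite{Con,Maj}\label{mc}
A KKT point $x^*$ of a quadratic function $h$ on a polyhedron is a local minimizer if and only if $r^T(\nabla^2h)r\ge0$ for every feasible direction $r$ with $r^T\nabla h(x^*)=0$.
\end{lemma}

\begin{lemma}\cite{CPS}\label{p0}
Transposes, principal submatrices and PPTs of $P_0$-matrices are $P_0$-matrices. If $M$ is a $P_0$-matrix, no vector $y$ has $y_i(My)_i<0$ for all $i$.
\end{lemma}

\begin{lemma}\cite{MPSa,MPSr,PSS}\label{lip}
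A Lipschitzian $Q_0$-matrix has property $(**)$. A nondegenerate matrix with property $(**)$ is Lipschitzian.
\end{lemma}

\section{Main results}
We begin with the homotopy of \cite{DDJ}. Let $\yo=(\xo,z_1^{(0)},z_2^{(0)})\in\F_1$ and $w^{(0)}=A\xo+q$. Put $a_i=z^{(0)}_{1i}\xo_i$, $b_i=z^{(0)}_{2i}w^{(0)}_i$ and $\sigma=e^T(a+b)$. The homotopy equations are $z_{1i}=\lam a_i/x_i$, $z_{2i}=\lam b_i/w_i$ and
\begin{equation}\label{hom}
G(x,\lam):=(1-\lam)[\nabla f(x)-z_1-A^Tz_2]+\lam(x-\xo)=0.
\end{equation}
Let $\Gamma$ be the connected component of $(\xo,1)$ in the zero set of $G$ in $\F\times(0,1]$. Let $L$ be the set of $\bar x$ such that $(\bar x,0)$ is in the closure of $\Gamma$.

We call $\yo$ \emph{regular} if $0$ is a regular value of $G$. With $(\xo,a,b)$ as parameters we have $\partial G/\partial\xo=-\lam I$, so almost every $\yo$ is regular by the parametrized Sard theorem \cite{CMY}. Since $G(x,1)=x-\xo$, for regular $\yo$ the set $\Gamma$ is a connected one-dimensional manifold with exactly one boundary point. It is therefore a half-open arc.

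For $(x,\lam)\in\Gamma$, $x'\in\bar\F$ and $w'=Ax'+q$, equation (\ref{hom}) gives
\begin{equation}\label{basic}
\begin{split}
(x-x')^T[(1-\lam)\nabla f(x)+\lam(x-\xo)]&=(1-\lam)(\lam\sigma-z_1^Tx'-z_2^Tw')\\
&\le\lam(1-\lam)\sigma.
\end{split}
\end{equation}
The first lemma is standard; compare \cite[Theorem 3.5]{DDJ}.

\begin{lemma}\label{limit}
Every point of $L$ is a KKT point. If $\yo$ is regular and $\Gamma$ is bounded, then $L\ne\emptyset$.
\end{lemma}
\begin{proof}
Taking $x'=\xo$ in (\ref{basic}) gives $z_1^T\xo+z_2^Tw^{(0)}\le\sigma+(\xo-x)^T\nabla f(x)$. So $z_1,z_2$ are bounded on bounded parts of $\Gamma$, and the first claim follows by taking limits. If $\Gamma$ is bounded and $L=\emptyset$, then $\lam$ is bounded away from zero, and so are $x_i=\lam a_i/z_{1i}$ and $w_i=\lam b_i/z_{2i}$. Then $\Gamma$ is compact, which a half-open arc is not.
\end{proof}

\begin{defn}
Let $q$ be strictly feasible. A point $x^*\in\bar\F$ is a \emph{trap} if for every $\epsilon>0$ there is $\delta>0$ such that $\|x-x^*\|<\epsilon$ on all of $\Gamma$ whenever $\|\xo-x^*\|<\delta$ and $\sigma<\delta$.
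\end{defn}

\begin{theorem}\label{trap}
For strictly feasible $q$, the traps are exactly the local minimizers of QP$(q,A)$.
\end{theorem}
\begin{proof}
Every quadratic function $h$ satisfies
\begin{equation}\label{mid}
2(x-p)^T\nabla h(x)=h(2x-p)-h(p).
\end{equation}
Let $x^*$ be a local minimizer. For feasible $x$ near $x^*$ the point $2x-x^*$ is feasible. So there is $\rho>0$ such that $(x-x^*)^T\nabla f(x)\ge0$ for feasible $x$ with $\|x-x^*\|\le\rho$. At such points of $\Gamma$, (\ref{basic}) gives $(x-x^*)^T(x-\xo)\le\sigma$, and hence
\begin{equation}\label{stay}
\|x-x^*\|\le\|\xo-x^*\|+\sqrt\sigma.
\end{equation}
If the right side is less than $\rho$, then (\ref{stay}) holds on all of $\Gamma$ by connectedness. Thus $x^*$ is a trap.

Conversely, let $x^*$ be a trap. By Lemma \ref{limit} it is a limit of KKT points, and so a KKT point. Suppose it is not a local minimizer. Let $r$ minimize $r^TQr$ over the feasible unit directions orthogonal to $\nabla f(x^*)$. By Lemma \ref{mc} the minimum is $-\theta<0$, and $x^*$ is a local minimizer of
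\[
h(x)=f(x)+\tfrac\theta2\|x-x^*\|^2.
\]
The function $h$ is constant on the ray $p(s)=x^*+sr$. Choose $s_1>0$ so that $h\ge h(x^*)$ at feasible points within $3s_1$ of $x^*$, and so that the points $p(s)$, $0<s\le s_1$, are feasible with the same active constraints. Take $\delta$ for $\epsilon=s_1/2$ from the definition of a trap, and fix $0<t<\min(\delta,s_1)$. By (\ref{mid}) there is $\rho\in(0,s_1/2)$ such that
\[
(x-p(s))^T\nabla h(x)\ge0\qquad\text{for } s\in[t,s_1],\ x\in\bar\F,\ \|x-p(s)\|\le\rho.
\]

Put $\mu=\lam/(1-\lam)$ and $s=t\mu/(\mu-\theta)$. Then $s$ increases from $t$ to $s_1$ as $\lam$ decreases from $1$ to some $\lam_1>0$, and
\[
\nabla f(x)+\mu(x-p(t))=\nabla h(x)+(\mu-\theta)(x-p(s)).
\]
Let $(x,\lam)\in\Gamma$ with $\lam_1\le\lam<1$ and $\Delta:=\|x-p(s)\|\le\rho$. Dividing (\ref{basic}), with $x'=p(s)$, by $\lam$ gives
\[
(t/s_1)\Delta^2\le\sigma+\Delta\|\xo-p(t)\|.
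\]
Choose a regular $\yo$ with $\sigma$ and $\|\xo-p(t)\|$ so small that this excludes $\Delta=\rho$, that $\|\xo-p(t)\|<\rho$, and that the trap condition applies. By Lemma \ref{limit} the path reaches $\lam=\lam_1$. When it first does so we still have $\Delta<\rho$. Hence $\|x-x^*\|>s_1/2$, a contradiction.
\end{proof}

Next we introduce the matrix class that governs the traps.

\begin{defn}
A matrix $M$ \emph{passes the sign test} if for all $i\ne j$:
\begin{itemize}
\item[(T1)] $m_{ii}<0$ implies $m_{ij}\le0$;
\item[(T2)] $m_{ii}=0$ and $m_{ij}>0$ imply $m_{ji}<0$;
\item[(T3)] $m_{ii}=0$ and $m_{ij}\ne0$ imply $m_{ji}\ne0$.
\end{itemize}
We write $A\in\T$ if every PPT of $A$ passes the sign test.
\end{defn}

The class $\T$ is closed under taking PPTs and principal submatrices. We need four lemmas about it. In the first, a mark stays with its variable when a pair is exchanged.

\begin{lemma}\label{mark}
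Let $A\in\T$, and mark one of $u_i,v_i$ for each $i$ in an index set $K$. There are a PPT $M$ and a partition $K=K_0\cup K_1$ such that the marked variables are nonbasic on $K_0$, basic on $K_1$, and $m_{ij}=0$ for $i\in K_1$, $j\notin K_0$. In particular, all marked variables vanish when the nonbasic variables indexed by $K$ are set to zero.
\end{lemma}
\begin{proof}
Choose $M$ with as many nonbasic marked variables as possible, and let $i\in K_1$. If $m_{ii}\ne0$, a pivot on $\{i\}$ increases their number. If $m_{ii}=0$ and $m_{ij}\ne0$ for some $j\notin K_0$, then (T3) permits a pivot on $\{i,j\}$, which also increases it.
\end{proof}

\begin{lemma}\label{row}
Let $M\in\T$ and $m_{ii}=0$. Suppose that for some $j$ either (i) $m_{ij}m_{ji}>0$, or (ii) $m_{ij}=0$, $m_{ji}<0$ and $m_{jj}<0$. Then row $i$ is nonpositive.
\end{lemma}
\begin{proof}
In case (i), $m_{ij}$ and $m_{ji}$ are negative by (T2). Suppose, in either case, that $m_{ik}>0$. Then $k\ne i,j$, and $m_{ki}<0$ by (T2).

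In case (i) the PPT on $\{i,j\}$ has $m'_{jj}=0$, $m'_{jk}=-m_{ik}/m_{ij}>0$ and $m'_{kj}=m_{ki}/m_{ji}>0$. This violates (T2).

In case (ii) put $D=m_{jj}m_{ki}-m_{kj}m_{ji}$. The PPT on $\{j\}$ has $m'_{ii}=0$, $m'_{ik}=m_{ik}>0$ and $m'_{ki}=D/m_{jj}$, so $D>0$ by (T2). The PPT on $\{i,k\}$ then has $m''_{jj}=D/m_{ki}<0$ and $m''_{jk}=m_{ji}/m_{ki}>0$. This violates (T1).
\end{proof}

For $d>0$ with $a_{ii}+d\ne0$, define
\[
A[i,d]=\Big(a_{jk}-\frac{a_{ji}a_{ik}}{a_{ii}+d}\Big)_{j,k\ne i}.
\]
Its graph arises from that of $A$ by imposing $v_i+du_i=0$ and dropping the pair $i$. The key property of $\T$ is that it survives this operation.

\begin{lemma}\label{elim}
If $A\in\T$ has order at least two, then $A[i,d]\in\T$ for all but finitely many $d>0$.
\end{lemma}
\begin{proof}
For $i\notin\alpha$ and $\beta=\alpha\cup\{i\}$ we have
\[
(a_{ii}+d)\det A[i,d]_{\alpha\alpha}=\det A_{\beta\beta}+d\det A_{\alpha\alpha}.
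\]
So if $A[i,d]$ has a PPT on $\alpha$, then $A$ has a PPT $M$ on $\alpha$ or on $\beta$. Comparing graphs, the PPT of $A[i,d]$ is $M[i,d]$ or $M[i,1/d]$, respectively. It is therefore enough to show that, for $M\in\T$, the matrix $M[i,d]$ passes the sign test for all but finitely many $d$.

Put $p=m_{ii}+d$, so that $p>m_{ii}$ and $p\ne0$. The entries of $M[i,d]$ are
\[
c_{jk}(p)=m_{jk}-m_{ji}m_{ik}/p.
\]
At $p=\infty$ they are entries of $M$. At $p=m_{ii}$, if $m_{ii}\ne0$, they are entries of the PPT $M'$ of $M$ on $\{i\}$. Discard the finitely many $p$ at which some entry vanishes without vanishing identically. Fix distinct $j,k\ne i$.

\medskip\noindent\emph{Conditions (T2) and (T3).} Let $c_{jj}(p)=0$ and $c_{jk}(p)\ne0$. Then $m_{jj}=m_{ji}m_{ij}=0$, so $m_{ji}=0$ by (T3). Thus $c_{jk}\equiv m_{jk}\ne0$. Hence $m_{kj}\ne0$ and $c_{kj}(p)\ne0$, which is (T3).

Now let $m_{jk}>0$, so that $m_{kj}<0$. If $m_{ij}=0$, then $c_{kj}\equiv m_{kj}<0$. If $m_{ij}\ne0$, then $m_{ii}\ne0$ by (T3). Were $m_{ii}<0$, we would have $m_{ij}<0$, and Lemma \ref{row}(ii) would make row $j$ nonpositive. So $m_{ii}>0$. The function $c_{kj}$ is affine in $1/p\in(0,1/m_{ii})$, and it is negative at both ends by (T2) for $M$ and $M'$. This proves (T2).

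\medskip\noindent\emph{Condition (T1).} If $m_{ji}=0$, row $j$ is unchanged. Assume $m_{ji}\ne0$, and let $J$ be a component of $\{p>m_{ii}:p\ne0,\ c_{jj}(p)<0\}$. We must show $c_{jk}\le0$ on $J$. Since $c_{jk}$ is monotone on $J$, we examine the possible endpoints.

\smallskip\noindent\textbf{Case 1:} The endpoint is $\infty$. Either $m_{jj}<0$, or $m_{jj}=0<m_{ji}m_{ij}$. By (T1) or Lemma \ref{row}(i), $c_{jk}(\infty)=m_{jk}\le0$.

\smallskip\noindent\textbf{Case 2:} The endpoint is $m_{ii}\ne0$. Here $c_{jj}(p)=m'_{jj}+m_{ji}m_{ij}(1/m_{ii}-1/p)$. So either $m'_{jj}<0$, or $m'_{jj}=0$ and $m'_{ji}m'_{ij}=-m_{ji}m_{ij}/m_{ii}^2>0$. As in Case 1, $c_{jk}(m_{ii})=m'_{jk}\le0$.

\smallskip\noindent\textbf{Case 3:} The endpoint is a nonzero root $p^*>m_{ii}$ of $c_{jj}$. Then $m_{jj}\ne0$ and $p^*=m_{ji}m_{ij}/m_{jj}$. The PPT $M''$ of $M$ on $\{j\}$ has $m''_{ii}=m_{ii}-p^*<0$ and $m''_{ij}\ne0$. By (T1), $m''_{ij}<0$ and $m''_{ik}\le0$. Hence $c_{jk}(p^*)=-m''_{ik}/m''_{ij}\le0$.

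\smallskip\noindent\textbf{Case 4:} The endpoint is $0$, so that $m_{ii}\le0$. We claim that $m_{ik}\le0$ and that $m_{ji}/p<0$ on $J$.

Suppose first that $m_{ij}\ne0$. Then $m_{ji}m_{ij}/p>0$ on $J$. If $m_{ii}<0$, the claim follows from (T1) for row $i$. If $m_{ii}=0$, then $p>0$, and the claim follows from (T2) and Lemma \ref{row}(i).

Suppose next that $m_{ij}=0$. Then $m_{jj}<0$, and so $m_{ji}<0$. If $m_{ii}<0$, then $m'_{jj}<0<m'_{ji}$, contrary to (T1). So $m_{ii}=0$ and $p>0$, and Lemma \ref{row}(ii) gives the claim.

\smallskip
By the claim, $c_{jk}$ is constant or tends to $-\infty$ at an endpoint $0$. At every other endpoint its limit is nonpositive. Hence $c_{jk}\le0$ on $J$.
\end{proof}

\begin{lemma}\label{feas}
Let $A\in\T$. For all but finitely many $d>0$, the graph of $A$ contains a point with $v_1+du_1=-1$ and $u_j,v_j\ge0$ for all $j\ne1$.
\end{lemma}
\begin{proof}
Take a counterexample of least order $n$. By Farkas' lemma, for infinitely many $d>0$ there is an identity
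\begin{equation}\label{farkas}
v_1+du_1=\sum_{j\ne1}(\alpha_ju_j+\beta_jv_j),\qquad\alpha_j,\beta_j\ge0,
\end{equation}
on the graph. Every PPT of $A$ is also a counterexample, with $1/d$ in place of $d$ if the pair $1$ is exchanged. For $n=1$, (\ref{farkas}) forces $d=-a_{11}$, so $n\ge2$.

Let $n\ge3$. By Carath\'eodory's theorem we may assume that at most $n$ of the $2n-2$ coefficients are nonzero. So one fixed variable, in a pair $j\ne1$, is absent from (\ref{farkas}) for infinitely many $d$. Mark the other variable of that pair and apply Lemma \ref{mark} with $K=\{j\}$. Deleting row and column $j$ of the resulting PPT gives a smaller counterexample.

Let $n=2$. Then (\ref{farkas}) says $a_{11}+d=\beta_2a_{21}$ and $a_{12}\ge\beta_2a_{22}$. As $d$ varies, $a_{21}\ne0$. If $a_{21}<0$, then $a_{11}<0$, and a pivot on $\{1\}$ makes the $(2,1)$ entry positive. So assume $a_{21}>0$, and choose $d$ with $\beta_2>0$. Condition (T1) excludes $a_{22}<0$, and (T2) excludes $a_{22}=0$. Hence $a_{22},a_{12}>0$. The PPT on $\{2\}$ now has $m_{12}>0$ and
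\[
m_{11}=a_{11}-a_{12}a_{21}/a_{22}\le a_{11}-\beta_2a_{21}=-d<0,
\]
contrary to (T1).
\end{proof}

We can now prove the main theorem. Call $u$ a \emph{reducing direction} at $x\in\bar\F$ if, for all small $t>0$, the point $x+tu$ is feasible, none of the products $x_iw_i$ is larger there than at $x$, and at least one is smaller. These products are the objectives in the multiple objective formulation of the problem in \cite{KW}.

\begin{theorem}\label{main}
For every $A\in R^{n\times n}$ the following are equivalent.
\begin{itemize}
\item[(a)] $A\in\T$.
\item[(b)] For every $q$, every feasible point that is not a solution has a reducing direction.
\item[(c)] For every $q$, every local minimizer of QP$(q,A)$ solves LCP$(q,A)$.
\item[(d)] For every strictly feasible $q$, every trap solves LCP$(q,A)$.
\end{itemize}
These conditions imply that $A$ is a $Q_0$-matrix. If they fail, then (d) fails on a nonempty open set of strictly feasible $q$.
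\end{theorem}
\begin{proof}
Clearly (b) implies (c). Condition (c) implies (d) by Theorem \ref{trap}, and it implies the $Q_0$ property by Lemma \ref{fw}, as in \cite{CPV}.

\medskip\noindent\emph{(a) implies (b).} We use induction on $n$. In particular, matrices in $\T$ of order less than $n$ are $Q_0$-matrices. Let $x$ be feasible and not a solution. For $k=0,1,2$ let
\[
S_k=\{i:\text{ exactly $k$ of } x_i,w_i\text{ are positive}\}.
\]
We may assume $1\in S_2$. For $i\in S_1$, mark $u_i$ if $x_i=0$ and $v_i$ if $w_i=0$. Replace $A$ by the PPT of Lemma \ref{mark}, and consider only directions with $u_{S_1}=0$. Small steps along them keep the pairs in $S_1$ nonnegative and complementary.

Let $B\in\T$ be the principal submatrix on $S_2\cup S_0$, and put
\[
C=\{(u_{S_2},v_{S_2}):v=Bu,\ u_{S_0}\ge0,\ v_{S_0}\ge0,\ u_{S_0}^Tv_{S_0}=0\}.
\]
This is a finite union of polyhedral cones, so it is closed.

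Eliminate the indices $i\in S_2\setminus\{1\}$ from $B$ one after another by Lemma \ref{elim}, with parameters $d_i$. This gives $B'\in\T$, indexed by $\{1\}\cup S_0$. Choose $d_1$ so that Lemma \ref{feas} applies to $B'$ and, if $S_0\ne\emptyset$, so that $B''=B'[1,d_1]\in\T$. Each choice excludes only finitely many values. Hence all the $d_i$ can be taken arbitrarily close to $w_i/x_i$.

If $S_0\ne\emptyset$, the equation $v_1+d_1u_1=-1$ reduces the graph of $B'$ to a system $v_{S_0}=B''u_{S_0}+r$. By Lemma \ref{feas}, LCP$(r,B'')$ is feasible, and by induction it has a solution. If $S_0=\emptyset$, we simply take the point given by Lemma \ref{feas}. In both cases, restoring the eliminated pairs gives a nonzero point of $C$ with $v_i+d_iu_i\le0$ for all $i\in S_2$.

Normalize this point and let $d_i\to w_i/x_i$. Since $C$ is closed, it contains a nonzero point with
\[
x_iv_i+w_iu_i\le0\qquad(i\in S_2).
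\]
The corresponding direction keeps the pairs in $S_0$ nonnegative and complementary. For $i\in S_2$ the product changes by $t(x_iv_i+w_iu_i)+t^2u_iv_i$. If the linear term vanishes, then $u_iv_i=-(w_i/x_i)u_i^2$. So the change is negative for small $t>0$ unless $u_i=v_i=0$. The direction is therefore reducing.

\medskip\noindent\emph{(d) implies (a).} Let $A\notin\T$. By Theorem \ref{trap} it suffices to find a local minimizer with $f>0$ for an open set of strictly feasible $q$. This task is invariant under PPTs, so assume that $A$ itself fails the sign test at $(i,j)=(1,2)$. Then $a_{12}\ne0$, and there are two cases:
\[
\text{(I) } a_{12}>0,\text{ and } a_{11}<0\text{ or }a_{11}=0<a_{21};\qquad\text{(II) } a_{11}=a_{21}=0.
\]
Choose $q_1$ with $t=-q_1/a_{12}>0$. Put $x^*=se_1+te_2$, where $s=0$ in case (I) and $s>0$ in case (II). Then $w_1^*=0$. Take $q_2,\dots,q_n$ large enough that $w_2^*,\dots,w_n^*>0$.

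The functions $x_1,w_1,x_3,\dots,x_n$ are affine coordinates, and near $x^*$ the feasible set is their nonnegative orthant. In particular $q$ is strictly feasible. With $\kappa=(w_2^*+ta_{22})/a_{12}$, the derivatives at $x^*$ in these coordinates are
\[
\frac{\partial f}{\partial w_1}=s+\kappa,\qquad\frac{\partial f}{\partial x_1}=-a_{11}\kappa+ta_{21},\qquad\frac{\partial f}{\partial x_k}=q_k+g_k\quad(k\ge3),
\]
where $g_k$ does not depend on $q_3,\dots,q_n$.

In case (I), take $q_2$ large and then $q_3,\dots,q_n$ large. All the derivatives are positive. In case (II), $f$ is constant on the $x_1$-axis of these coordinates. Taking $s$ large and then $q_3,\dots,q_n$ large makes the other derivatives positive near $x^*$. In both cases $x^*$ is a local minimizer with $f(x^*)=tw_2^*>0$. All conditions on $q$ are strict inequalities, so they hold on an open set.
\end{proof}

The next result places $\T$ among the known classes. Part (i) is a form of the criterion of \cite{CG}, and we include a proof for completeness.

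\begin{corol}\label{classes}
(i) A $P_0$-matrix is in $\T$ if and only if it is row sufficient.\\
(ii) A nondegenerate matrix satisfies the conditions of Theorem \ref{main} if and only if it is a Lipschitzian $Q_0$-matrix.\\
(iii) Deciding these conditions for a rational matrix is co-NP-complete.
\end{corol}
\begin{proof}
(i) Row sufficient matrices satisfy (c) by Lemma \ref{cpv}. Conversely, let $A\in\T$, and let $y_i(A^Ty)_i\le0$ for all $i$, with strict inequality exactly on $S\ne\emptyset$. On the graph, $y^Tv-(A^Ty)^Tu=0$. For $i\notin S$ at most one of $u_i,v_i$ occurs in this identity. Mark it, or mark either one if neither occurs. Lemma \ref{mark} gives a PPT $M$ and an identity $\sum_{i\in S}(\alpha_iv_i+\beta_iu_i)=0$ on the graph of $M_{SS}$, with all $\alpha_i\beta_i>0$. Thus $\alpha_i(M_{SS}^T\alpha)_i<0$ on $S$, and $A$ is not a $P_0$-matrix by Lemma \ref{p0}.

(ii) No PPT of a nondegenerate matrix has a zero diagonal entry, so membership in $\T$ is property $(**)$. Apply Lemma \ref{lip} and Theorem \ref{main}.

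(iii) A PPT that fails the test certifies $A\notin\T$. For hardness, put $A=\left[\begin{smallmatrix}B&I\\0&I\end{smallmatrix}\right]$ with $B$ of order $n$. If $B$ is a $P$-matrix, so is $A$, and $A\in\T$. Otherwise take a minimal $\alpha$ with $\det B_{\alpha\alpha}\le0$, and $i\in\alpha$. The PPT of $A$ on $\alpha\setminus\{i\}$ has $m_{ii}\le0$, $m_{i,n+i}=1$ and $m_{n+i,i}=0$, so $A\notin\T$. Recognizing $P$-matrices is co-NP-complete \cite{Cox}.
\end{proof}

\subsection{Arbitrary initial points}
\begin{defn}
A matrix $A$ is \emph{reliable} if, for almost every strictly feasible $q$ and then almost every $\yo\in\F_1$, every point of $L$ solves LCP$(q,A)$.
\end{defn}

This definition concerns the correctness of limit points. Their existence is the subject of \cite[Theorems 3.3--3.5]{DDJ}, which we do not use. We first show that for $A\in\T$ and typical $q$, the unwanted KKT points have negative curvature within their own face.

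\begin{lemma}\label{saddle}
Let $A\in\T$. For $q$ outside finitely many hyperplanes, every KKT point $x$ that is not a solution admits a vector $u$ with $u^TQu<0$, with $u_i=0$ whenever $x_i=0$, and with $(Au)_i=0$ whenever $w_i=0$.
\end{lemma}
\begin{proof}
Define $S_0,S_1,S_2$ as before. Suppose that some $j\in S_0$ has a zero multiplier. In each pair indexed by $K=S_1\cup\{j\}$ we can mark a vanishing variable whose partner has a zero multiplier. Pass to the PPT $M$ of Lemma \ref{mark}, and transform $q$ accordingly. If $i\in K_1$, then $0=w_i=q_i$, so $q$ lies in a hyperplane. If $K_1=\emptyset$, then $y=x-z_2$ vanishes on $K$, and (\ref{kkt}) gives
\[
x_{S_2}=y_{S_2},\quad w_{S_2}=-(M^Ty)_{S_2},\quad x_{S_1}=0,\quad x_{S_0}=w_{S_0}=0.
\]
So $q=w-Mx$ is a linear function of the $n-1$ numbers $y_i$ $(i\notin K)$ and $w_i$ $(i\in S_1)$. Only finitely many such linear functions occur.

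Hence, for $q$ outside finitely many hyperplanes, both multipliers are positive on $S_0$. Let $u$ be a reducing direction at $x$, and $v=Au$. Then $0\ge u^T\nabla f(x)=z_1^Tu+z_2^Tv$, and each term on the right is nonnegative. So $u^T\nabla f(x)=0$, and $u,v$ vanish on $S_0$. On $S_1$ the zero variable cannot move, because the product would increase. Since $f$ decreases along $u$, we have $u^TQu<0$.
\end{proof}

\begin{theorem}\label{one}
Every reliable matrix is in $\T$. If $A\in\T$ and $A+A^T$ has at most one negative eigenvalue, then $A$ is reliable.
\end{theorem}
\begin{proof}
If $A\notin\T$, an open set of strictly feasible $q$ have a trap with $f>0$. For each such $q$, Lemma \ref{limit} gives a point of $L$ with $f>0$ for all regular $\yo$ in a nonempty open set. So $A$ is not reliable.

For the second claim, take $q$ as in Lemma \ref{saddle} and a regular $\yo$. Suppose $\bar x\in L$ is not a solution. The set $\Gamma$ is semialgebraic, so the curve selection lemma \cite{BCR} gives a continuous curve in $\Gamma$ tending to $(\bar x,0)$. Each final part of this curve covers a final part of the arc $\Gamma$. Hence $\Gamma$ itself converges to $(\bar x,0)$. In terms of arc length, there are thus points arbitrarily near $(\bar x,0)$ with $\dot\lam<0$.

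The determinant $D$ of $\left[\begin{smallmatrix}G_x&G_\lam\\ \dot x^T&\dot\lam\end{smallmatrix}\right]$ does not vanish on $\Gamma$, and Cramer's rule gives $\det G_x=\dot\lam D$. At the start $G_x=I$ and $\dot\lam<0$, so $D<0$; compare \cite[Theorem 3.10]{DDJ}. Therefore $\det G_x>0$ wherever $\dot\lam<0$. Now
\[
G_x=(1-\lam)\big[Q+\lam\,\mathrm{diag}(a_i/x_i^2)+\lam A^T\mathrm{diag}(b_i/w_i^2)A\big]+\lam I
\]
is symmetric and has at least $n-1$ positive eigenvalues. So it is positive definite wherever $\dot\lam<0$. But the vector $u$ of Lemma \ref{saddle} at $\bar x$ satisfies $u^TG_xu\to u^TQu<0$ as $(x,\lam)\to(\bar x,0)$. This is a contradiction.
\end{proof}

For symmetric matrices the eigenvalue condition holds automatically in each irreducible block.

\begin{lemma}\label{sym}
An irreducible symmetric matrix in $\T$ has at most one negative eigenvalue.
\end{lemma}
\begin{proof}
Let $A$ be a counterexample of least order $n\ge2$. For all but finitely many $d$, the $(j,k)$ entry of $A[i,d]$ is nonzero whenever $a_{jk}\ne0$ or $a_{ji}a_{ik}\ne0$. So, with finitely many exceptions, $A[i,d]$ is irreducible, symmetric and in $\T$, and it has at most one negative eigenvalue.

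Letting $d\to\infty$ gives the same bound for every principal submatrix of order $n-1$. A singular symmetric matrix is congruent to the direct sum of one such submatrix and zero. Hence $A$ is nonsingular.

If $a_{ii}\ge0$, then for small $d>0$ the matrix $A+de_ie_i^T$ has at least two negative eigenvalues and a positive $(i,i)$ entry. Its Schur complement $A[i,d]$ would also have two negative eigenvalues. So the diagonal of $A$ is negative, and $A\le0$ by (T1).

The PPT $A^{-1}$ is also a counterexample of order $n$. It too is nonpositive with negative diagonal. Choose $i\ne j$ with $a_{ij}<0$. Then $0=(AA^{-1})_{ij}\ge a_{ij}(A^{-1})_{jj}>0$, a contradiction.
\end{proof}

\begin{theorem}\label{global}
A $P_0$-matrix is reliable if and only if it is row sufficient. A symmetric matrix is reliable if and only if it is in $\T$.
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{one} and Corollary \ref{classes}(i). Row sufficient matrices are reliable by Lemmas \ref{cpv} and \ref{limit}.

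After a permutation, a symmetric matrix in $\T$ is a direct sum of irreducible matrices in $\T$. Each of these is reliable by Lemma \ref{sym} and Theorem \ref{one}. Equation (\ref{hom}) splits into the equations of the blocks. By connectedness, $\Gamma$ projects into the path of each block, and so $L$ projects into its limit set. Hence the direct sum is reliable.
\end{proof}

\section{Numerical Examples}
All computations in this section are exact. The first two examples concern Theorems 3.9 and 3.7 of \cite{DDJ}.

\begin{examp}\label{ex1}
Take the nondegenerate matrix $A=\left[\begin{smallmatrix}-1&2\\3&-1\end{smallmatrix}\right]$ of \cite[Example 1]{DDJ}, which violates (T1), and $q=(-2,4)^T$. The problem has the solution $(0,4)^T$. At $x^*=(0,1)^T$ we have $f=3$. If $x=x^*+r$ is feasible, then $r\ge0$ and
\[
r^T\nabla f(x)=3r_1+2r_2-2r_1^2+10r_1r_2-2r_2^2.
\]
This is positive for $0<\|r\|<1$, so no such $x$ is a KKT point. By (\ref{stay}) and Lemma \ref{limit}, $L=\{x^*\}$ for every regular $\yo$ with $\|\xo-x^*\|+\sqrt\sigma<1$. This inequality holds near $\xo=(0.1,1.1)^T$, $z_1^{(0)}=z_2^{(0)}=0.1e$.
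\end{examp}

\begin{examp}\label{ex2}
The $P_0$-matrix $A=\left[\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right]$ violates (T3). For $q=e$ the origin is a solution. The feasible set is given by $x_1\ge0$, $0\le x_2\le1$, and $f=1+(x_1-1)(1-x_2)$. So $(2,1)^T$ is a local minimizer with $f=1$, and it is a trap.
\end{examp}

\begin{examp}
Let $A=-ee^T$ with $n\ge2$. Its only other PPTs are those on single indices $i$. They have $m_{ik}=-1$ for all $k$, $m_{ji}=1$ for $j\ne i$, and zeros elsewhere. So $A\in\T$, and $A$ is reliable by Theorem \ref{global}. It is degenerate, it is not a $P_0$-matrix, and it does not have property $(**)$.
\end{examp}

The last example shows that Theorem \ref{one} does not extend to two negative eigenvalues. The path turns four times in a limiting problem and ends at a saddle point.

\begin{examp}\label{ex4}
Let
\[
A_\epsilon=\begin{bmatrix}-1&0&0&0\\0&-1&0&0\\-1&-1&\epsilon&0\\-2&1&0&\epsilon\end{bmatrix},\qquad
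\hat q=\begin{bmatrix}120\\50\\89\\118\end{bmatrix},\qquad
\hat x=\begin{bmatrix}62\\26\\0\\0\end{bmatrix}.
\]
For $\epsilon>0$ every PPT has the form $\left[\begin{smallmatrix}-I&0\\ *&D\end{smallmatrix}\right]$ with $D$ positive diagonal, so $A_\epsilon\in\T$. The matrix $A_\epsilon+A_\epsilon^T$ has exactly two negative eigenvalues. We show that $A_\epsilon$ is not reliable for small $\epsilon>0$.

For the data $(\hat q,A_0)$, let $\Sigma$ be the closed set of $(x,\lam)\in\bar\F\times[0,1]$ with
\begin{equation}\label{vi}
(x-x')^T[(1-\lam)\nabla f(x)+\lam(x-\hat x)]\le0\qquad\text{for all }x'\in\bar\F.
\end{equation}
Taking $x'=(x_1,x_2,0,0)^T$ shows that $x_3=x_4=0$ if $\lam>0$ or if $w_3,w_4>0$. Put $\xi=(x_1-60,\,x_2-25)$ and $\tau=(2-3\lam)/\lam$. Then (\ref{vi}) says that $(2,1)+\tau\xi$ lies in the outward normal cone at $\xi$ of the polygon
\[
\xi_1\ge-60,\qquad|\xi_2|\le25,\qquad\xi_1+\xi_2\le4,\qquad2\xi_1-\xi_2\le23.
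\]
At $\lam=0$ the vector is $\xi$ itself. Solving this condition face by face gives the following arc $\gamma\subset\Sigma$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Face&Equation&$\xi$&$\tau$\\\hline
interior&$\xi=-(2,1)/\tau$&$(2,1)\to(\frac83,\frac43)$&$-1\to-\frac34$\\
$\xi_1+\xi_2=4$&$\xi_1-\xi_2=-1/\tau$&$(\frac83,\frac43)\to(9,-5)$&$-\frac34\to-\frac1{14}$\\
vertex&&$(9,-5)$&$-\frac1{14}\to4$\\
$2\xi_1-\xi_2=23$&$\xi_1+2\xi_2=-4/\tau$&$(9,-5)\to(-1,-25)$&$4\to\frac4{51}$\\
vertex&&$(-1,-25)$&$\frac4{51}\to2$\\
$\xi_2=-25$&$\xi_1=-2/\tau$&$(-1,-25)\to(-50,-25)$&$2\to\frac1{25}$\\
interior&$\xi=-(2,1)/\tau$&$(-50,-25)\to(0,0)$&$\frac1{25}\to\infty$
\end{tabular}
\end{center}
The arc joins $(\hat x,1)$ to $(\bar x,0)$, where $\bar x=(60,25,0,0)^T$ and $\bar w=(60,25,4,23)^T$. The only other solutions on the faces that $\gamma$ meets have $\xi_1+\xi_2=4$ and $\xi_1\le\xi_2$, and they are at positive distance from $\gamma$. So $\gamma$ is compact and open in $\Sigma$. Choose $\eta>0$ such that no point of $\Sigma$ is at distance exactly $\eta$ from $\gamma$, and such that $|x_1-60|<1$ whenever $(x,0)$ is within $\eta$ of $\gamma$.

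If $(\epsilon,q,\xo,\sigma)$ is close enough to $(0,\hat q,\hat x,0)$, then $\Gamma$ has no point at distance $\eta$ from $\gamma$. Otherwise, by (\ref{basic}), a limit of such points would satisfy (\ref{vi}) for all strictly feasible $x'$, and hence for all feasible $x'$. By connectedness, $\Gamma$ stays within $\eta$ of $\gamma$. For regular $\yo$ the set $L$ is then nonempty, and $x_1w_1>0$ on it. For each small $\epsilon>0$ this happens for almost all $\yo$ in an open set, for every $q$ near $\hat q$. Thus $A_\epsilon$ is not reliable.
\end{examp}

\section{Conclusion}
The KKT homotopy path is trapped exactly at the local minimizers of the quadratic program. All of these are solutions, for every $q$, exactly when every principal pivotal transform of $A$ passes the sign test. The test is necessary for reliability. It is also sufficient for $P_0$-matrices, for symmetric matrices, and whenever $A+A^T$ has at most one negative eigenvalue. By Example \ref{ex4} the reliable matrices form a proper subclass of $\T$, and we have not determined that subclass in general.

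\end{document}
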